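# Learning about the Parameters of Multinomial and Markov Models

Claude

*Autonomous unpublished manuscript*

Vovk proved that under the Bernoulli model the prefix complexity of typical data splits, with constant accuracy, into information about the parameter and noise, and that a computable estimator performs the split. We extend both results, with lower bounds, to every finite alphabet and every finite-state model. For $m$ letters the split exists with accuracy $\Theta(\log m)$ bits, uniformly in the sample size $n$, whereas the best computable estimator has accuracy $m+O(\log m)$: computability costs one bit per parameter. For a fixed finite-state model the best accuracy is either $O(1)$ or $\log\log n+O(1)$, according to a simple property of the transition graph, and an explicit estimator attains it. Markov chains with two states are of the first kind, and those with three or more are of the second.

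## 1. MAIN RESULTS

Let $G$ be a finite directed graph with an initial vertex $v_0$. Loops and parallel edges are allowed, and every vertex has an outgoing edge. A parameter $\theta\in\Theta$ assigns probabilities $\theta_a\ge0$ to the edges $a$, with sum 1 over the edges leaving each vertex. The data $x$ is a walk of $n\ge2$ edges starting at $v_0$, and $P_\theta\{x\}$ is the product of the probabilities of its steps. This is the *finite-state model* on $G$. One vertex with $m\ge2$ loops gives the *multinomial model* with $m$ letters, which for $m=2$ is the Bernoulli model. Markov chains of any order with a given initial state are also included. We never exclude the boundary of $\Theta$. Our question is:

*How accurately can the information about $\theta$ in $x$ be separated from the noise?*

We use the framework of Vovk [13]. The signs $\le^+,=^+$ denote relations that hold up to an additive constant, and $\le^\times,=^\times$ relations that hold up to a positive constant factor; $\log$ is binary. By $K$ we mean prefix complexity [6], *always conditional on $n$ and $G$*. For a computable vector $\theta$, $K(\theta)$ is the least complexity of a Gödel number of $\theta$; otherwise $K(\theta)=\infty$. Put

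$$\mathrm{DL}_\theta(x):=K(\theta)-\log P_\theta\{x\},\qquad \mathrm{DL}(x):=\inf_\theta \mathrm{DL}_\theta(x).$$

The two terms of $\mathrm{DL}_\theta(x)$ measure the useful information and the noise. We always have $K(x)\le^+\mathrm{DL}(x)$. The opposite inequality is governed by

$$\mathrm{Sep}_n:=\sup_\theta \mathbf E_\theta\,2^{\mathrm{DL}(x)-K(x)},$$

since under every $P_\theta$ we have $\mathrm{DL}(x)\le K(x)+\log\mathrm{Sep}_n+r$ with probability at least $1-2^{-r}$. Vovk's separation theorem says that $\mathrm{Sep}_n\le^\times1$ for the Bernoulli model. It is the case $m=2$ of our first result.

**THEOREM 1 (Separation theorem for $m$ letters).** *For the multinomial models, with constants independent of $m$,*

$$\sqrt m\ \le^\times\ \liminf_{n\to\infty}\mathrm{Sep}_n\ \le\ \sup_n\mathrm{Sep}_n\ \le^\times\ (m\log m)^3 .$$

Next we ask whether an algorithm can find the split. An *estimator* $E$ maps data to parameters so that $P_{E(x)}\{x\}>0$. It is *computable* if an algorithm, given $G$ and $x$, outputs a Gödel number of $E(x)$. It is *rational* if an algorithm outputs $E(x)$ as a vector of fractions. There are two natural measures of its accuracy:

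$$\mathrm{Sep}_n(E):=\sup_\theta\mathbf E_\theta\,2^{\mathrm{DL}_{E(x)}(x)-K(x)},\qquad \mathrm{Reg}_n(E):=\max_x\bigl(\mathrm{DL}_{E(x)}(x)-\mathrm{DL}(x)\bigr).$$

Clearly $\mathrm{Sep}_n\le\mathrm{Sep}_n(E)$. Vovk's second theorem gives a computable $E$ with $\mathrm{Reg}_n(E)=^+0$ for the Bernoulli model. Both measures turn out to be determined by a quantity that does not involve complexity:

$$S_n(E):=\max_\theta\sum_\omega\ \max_{x:\,E(x)=\omega}\frac{P_\theta\{x\}}{P_\omega\{x\}},\tag{1}$$

where $\omega$ ranges over the values of $E$ on data of size $n$.

**THEOREM 2.** *For every rational estimator $E$, with constants depending only on its algorithm,*

$$\log\mathrm{Sep}_n(E)=^+\mathrm{Reg}_n(E)=^+\log S_n(E).$$

Nothing is lost by considering rational estimators (Lemma 2 below). Theorem 2 lets us find the cost of computability.

**THEOREM 3 (One bit per parameter).** *Consider the multinomial models. The constants below are independent of $n$ and $m$.*

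(a) *There is a rational estimator $E$ such that*

$$\log\mathrm{Sep}_n(E)=^+\mathrm{Reg}_n(E)\le^+m+2\log(m\log m).$$

(b) *For every computable estimator $E$,*

$$\liminf_{n\to\infty}\log\mathrm{Sep}_n(E)\ge^+m,\qquad\liminf_{n\to\infty}\mathrm{Reg}_n(E)\ge^+m.$$

We turn to dependent observations. A subgraph $H$ of $G$ is *branching* if it is strongly connected and some vertex has at least two outgoing edges in $H$. We say that $G$ *has a delay* if some walk from $v_0$ reaches a branching subgraph $H$ and visits some vertex twice before its first visit to $H$.

**THEOREM 4 (Dichotomy).** *For every fixed $G$ there is a rational estimator $E$ with the following properties, the constants depending on $G$.*

(a) *If $G$ has no delay, then $\mathrm{Sep}_n\le\mathrm{Sep}_n(E)\le^\times1$ and $\mathrm{Reg}_n(E)=^+0$.*

(b) *If $G$ has a delay, then*

$$\mathrm{Sep}_n=^\times\mathrm{Sep}_n(E)=^\times\log n,\qquad\mathrm{Reg}_n(E)=^+\log\log n,$$

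*and every fixed computable estimator $E'$ has $\mathrm{Reg}_n(E')\ge^+\log\log n$.*

**COROLLARY 1.** *Both of Vovk's theorems hold for the model of all two-state Markov chains with a given initial state. For three or more states both fail, and the optimal accuracy in each is $\log\log n+O(1)$ bits.*

Indeed, with two states every branching subgraph contains $v_0$. With three or more, a walk can take the loop at $v_0$ and then enter the subgraph spanned by two other states.

The initial state can matter. Binary chains of order two have a delay when started at $00$. They have none when started at $01$, which belongs to every branching subgraph.

## 2. CONNECTIONS WITH VOVK'S THEOREMS AND ALGORITHMIC STATISTICS

The closest earlier results are Theorems 1 and 2 of [13]. The conference version [12] also constructs estimators with bounded regret for two one-parameter Gaussian families, and [14] applies the Bernoulli estimator to randomness deficiency. We know of no earlier results of this accuracy for multinomial or Markov models.

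In [13, Section 3] Vovk doubts that exact extraction is possible for more extensive models, and asks how much can be achieved. Theorem 4 answers this for all finite-state models. Theorem 2 adds something even in the Bernoulli case: it shows that his second theorem implies his first. Its proof applies unchanged to other models whose probabilities are effectively given rational polynomials on a rational polytope, such as hidden Markov models.

Gács, Tromp, and Vitányi [3] study two-part descriptions with constant accuracy when arbitrary finite sets or computable distributions are admitted as models. For restricted classes of models, the general theory of Vereshchagin and Vitányi [11], surveyed in [10], has error terms of order $\log n$, which would hide all the effects described here. Our Lemma 4 borrows from that theory the idea of covering an enumerable set on-line. A truncation of the weights makes the cost of our covering independent of $n$.

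The lower bound in Theorem 1 has the same origin as the excess, about $\frac12\log d$ bits in dimension $d$, of two-part codes over Bayesian codes found in the theory of minimum message length [15]. The sum (1) is reminiscent of Shtarkov's sum [9].

Two gaps remain: the exact power of $m$ in Theorem 1, and the exact logarithmic term in Theorem 3.

## 3. CONNECTIONS WITH THE ROUNDING OF POINT ESTIMATES

This section is informal. Following Rissanen [8], Vovk rounds the maximum likelihood estimate to about one standard error. Formula (1) explains this choice. Coarser rounding makes individual terms large, and finer rounding produces too many terms of order 1.

In dimension $d$ these two requirements conflict. The log-likelihood is nearly symmetric about its maximum $\hat\theta$, so $2\hat\theta-\omega$ explains the data as well as the reported value $\omega$. The map $\hat\theta\mapsto2\hat\theta-\omega$ multiplies volumes by $2^d$. Hence some $\theta$ competes successfully with about $2^d$ different estimates. This is the reason for Theorem 3(b).

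To attain this bound we first use a randomized estimator whose density is proportional to the *square* of the likelihood. We then remove the randomness by means of a Poisson process, as in channel simulation [5], and the local lemma, as in the theory of coverings [2]. The resulting estimator is found by exhaustive search and is not claimed to be efficient. The estimator of Theorem 4, by contrast, is a simple formula in the transition counts.

A delay creates a different difficulty. If the chain waits in a cycle that it leaves with probability of order $1/n$, the parameter does not determine how long the rest of the chain is observed. About $\log n$ different rounding accuracies are then compatible with the same $\theta$. Such a waiting state was used by Han, Jana, and Wu [4] to separate three-state from two-state chains in a different problem, that of prediction risk. Our upper bound rests on the fact that, however large $G$ is, only one time scale can remain undetermined.

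## 4. PROOFS

### 4.1. *Preliminaries*

Write $\xi(\cdot):=2^{-K(\cdot)}$, so that $\sum_x\xi(x)\le1$ and $\sum_\theta\xi(\theta)\le1$. A *semimeasure* is a nonnegative function with sum at most 1. We use the coding theorem [6]: a semimeasure $w$ on finite objects that is lower semicomputable given the conditions satisfies $w\le^\times\xi$, with a constant depending only on its algorithm.

For $k,\lambda\ge0$ let

$$\phi(k,\lambda):=k\ln(k/\lambda)-k+\lambda,$$

with $\phi(0,\lambda)=\lambda$ and $\phi(k,0)=\infty$ for $k>0$. Let $N_a$ be the number of times the walk $x$ uses the edge $a$, let $v(a)$ be the vertex that $a$ leaves, and put $N_v:=\sum_{v(a)=v}N_a$. The likelihood is maximized by $\hat\theta_a:=N_a/N_{v(a)}$, and so

$$D(x,\theta):=\ln\frac{\max_\eta P_\eta\{x\}}{P_\theta\{x\}}=\sum_a\phi(N_a,N_{v(a)}\theta_a).\tag{2}$$

For a nonnegative vector, $|\cdot|$ is the sum of its coordinates. Squares and square roots of vectors are taken coordinatewise.

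**LEMMA 1.**

(a) $\phi(k,\lambda)\ge(\sqrt k-\sqrt\lambda)^2$.

(b) $\phi(k,\lambda)\le(k-\lambda)^2/\lambda$ *for* $\lambda>0$. *Hence* $\phi(k,\lambda)\le4(\sqrt\lambda-\sqrt k)^2$ *for* $k\le\lambda$.

(c) $\phi(k,\lambda)\ge|\ln(k/\lambda)|-1$ *for* $k\ge1$.

(d) *For nonzero vectors,* $\sum_a\phi(k_a,|k|\lambda_a/|\lambda|)\le\sum_a\phi(k_a,\lambda_a)$.

*Proof.* For (a) and (b), apply $\ln u\le u-1$ to $u=\sqrt{\lambda/k}$ and to $u=k/\lambda$. For (c), write $\phi=k(u-1-\ln u)$ with $u=\lambda/k$, and use $u\ge\max(0,2\ln u)$. The two sides of (d) differ by $\phi(|k|,|\lambda|)\ge0$. ∎

**LEMMA 2.** *For every computable estimator $E$ there is a rational estimator $E'$ with $\mathrm{DL}_{E'(x)}(x)\le^+\mathrm{DL}_{E(x)}(x)$, uniformly in $n$ and $G$.*

*Proof.* Let $G$ have $m$ edges, and put $N:=2mn$. Given $n$ and $G$, search for a rational $\alpha\in(0,1)$ such that none of the finitely many numbers $NE(x)_a+\alpha$ is an integer. Such an $\alpha$ exists, and the property is semidecidable. Obtain $E'(x)$ by normalizing the integers $\lceil NE(x)_a+\alpha\rceil$ at each vertex.

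This vector can be computed from any Gödel number of $E(x)$, so $K(E'(x))\le^+K(E(x))$. Also $E'(x)_a\ge E(x)_a/(1+1/n)$, so $P_{E'(x)}\{x\}\ge P_{E(x)}\{x\}/e$. ∎

The rest of this subsection concerns the multinomial model. The *type* of $x$ is its vector $k$ of letter counts. For $\lambda\in[0,\infty)^m\setminus\{0\}$ put

$$L_\lambda(k):=\exp\Bigl(-\sum_a\phi(k_a,\lambda_a)\Bigr)\le1 .$$

By (2) and Lemma 1(d),

$$L_{n\theta}(k)=e^{-D(x,\theta)},\qquad L_\lambda(k)\le L_{n\lambda/|\lambda|}(k).\tag{3}$$

Define

$$h:=\frac1{8m},\qquad Z:=(22m)^m,\qquad\Gamma:=\{(jh)^2\mid j=1,\dots,(n+1)/h\}^m .$$

Partition the types into nonempty *cells*. The cell $C$ with *corner* $\lambda_C\in\Gamma$ consists of the types satisfying $\sqrt{\lambda_C}-h\le\sqrt k<\sqrt{\lambda_C}$ in every coordinate. A type $k$ is *near* $\lambda\in\Gamma$ if $L_\lambda(k)\ge Z^{-2}$, and *far* from $\lambda$ otherwise. A cell is near $\lambda$ if one of its types is.

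For $\lambda\in\Gamma$, the number $L_\lambda(k)$ has the form $qe^{q'}$ with $q,q'$ rational. Such numbers can be compared effectively, because $e^{q'}$ is irrational for $q'\ne0$.

**LEMMA 3.**

(a) $L_{\lambda_C}(k)\ge1/2$ *for* $k\in C$.

(b) *For every $\theta$, the function $L_{n\theta}$ is at most twice a convex combination of the functions $L_\lambda$, $\lambda\in\Gamma$.*

(c) *At most $Z^2$ cells are near a given $\lambda\in\Gamma$, and each cell is near at most $Z^2$ points of $\Gamma$. Moreover, with $\max\emptyset=0$,*

$$\sum_C\max\{L_\lambda(k)\mid k\in C\text{ far from }\lambda\}\le1 .$$

*Proof.* (a) By Lemma 1(b), $L_{\lambda_C}(k)\ge e^{-4mh^2}\ge1/2$.

(b) Consider one coordinate, where $L_z(k)=e^{k-z}(z/k)^k$ and $0\le z\le n$. If $z\le h^2$, then $L_z\le e^{h^2}L_{h^2}$. Otherwise $z=u^\alpha v^{1-\alpha}$ for adjacent grid values $u,v$ and some $\alpha\in[0,1]$. Then

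$$L_z=e^{\delta(\alpha)}L_u^\alpha L_v^{1-\alpha},\qquad\delta(\alpha):=\alpha u+(1-\alpha)v-u^\alpha v^{1-\alpha}\ge0 .$$

Since $\delta(\alpha)+\delta(1-\alpha)\le u+v-2\sqrt{uv}=h^2$, we get $L_z\le e^{h^2}(\alpha L_u+(1-\alpha)L_v)$. Multiply over the coordinates and use $e^{mh^2}\le2$.

(c) Let $\sqrt\lambda=(i_ah)_a$ and $\sqrt{\lambda_C}=(j_ah)_a$. For $k\in C$,

$$|\sqrt{k_a}-\sqrt{\lambda_a}|\ge h\max(j_a-1-i_a,\ i_a-j_a).$$

When one of $i_a,j_a$ is fixed, this maximum takes each value $0,1,\dots$ at most twice. By Lemma 1(a), the sum of $\max_{k\in C}\sqrt{L_\lambda(k)}$, over either $C$ or $\lambda$, is therefore at most

$$\Bigl(2\sum_{l\ge0}e^{-h^2l^2/2}\Bigr)^m\le(2+\sqrt{2\pi}/h)^m\le Z .$$

All three claims follow, since $\sqrt{L_\lambda}\ge1/Z$ on near types and $L_\lambda\le\sqrt{L_\lambda}/Z$ on far types. ∎

### 4.2. *Proof of Theorem 1*

Let $\mu(k)$ be the sum of $\xi(x)$ over all $x$ of type $k$, and let $M(k):=\sup_\eta\xi(\eta)L_{n\eta}(k)$. Then

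$$\mathbf E_\theta2^{\mathrm{DL}(x)-K(x)}=\sum_k\mu(k)\frac{L_{n\theta}(k)}{M(k)} .\tag{4}$$

*Upper bound.* Put $\Delta:=2\log Z+3=^\times m\log m$ and $f_\lambda:=L_\lambda/M$. By Lemma 3(b), it suffices to prove $\sum_k\mu(k)f_\lambda(k)\le^\times\Delta^3$ for $\lambda\in\Gamma$.

If $w$ is a lower semicomputable semimeasure on $\Gamma$, the coding theorem and (3) give

$$w(\lambda)L_\lambda(k)\le^\times M(k).\tag{5}$$

We apply this three times. First, $w(\lambda_C):=\mu(C)$ and Lemma 3(a) give

$$\mu(C)\le^\times M(k)\qquad(k\in C).\tag{6}$$

By (6) and Lemma 3(c), the far types contribute $O(1)$ to $\sum_k\mu(k)f_\lambda(k)$.

Second, let $\sigma(\lambda):=\mu\{k\mid k\text{ near }\lambda\}$. By Lemma 3(c), $\sigma/Z^2$ is a semimeasure. We may assume $\sigma(\lambda)>0$, and then (5) gives

$$f_\lambda(k)\le c_1Z^2/\sigma(\lambda)\tag{7}$$

for an absolute constant $c_1\ge1$. The third application is the main step.

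**LEMMA 4.** *There is an absolute constant $c_2$ such that, for all $\lambda\in\Gamma$ and $y>0$,*

$$\mu\{k\text{ near }\lambda\mid f_\lambda(k)>y\}\le c_2\Delta^2/y .$$

*Proof.* Let $\mu_s\uparrow\mu$ be computable nonnegative rational approximations. For $i=0,1,\dots$ and $k\in C$ define

$$\mu^i(k):=\sup\{\mu_s(k)\mid s\text{ satisfies }2^{-i}Z^{-2}<\mu_s(C)\le2^{-i}\},$$

with $\sup\emptyset=0$. These functions are uniformly lower semicomputable. Call $C$ *light* at level $i$ if $\mu(C)\le2^{-i}Z^{-2}$, and *heavy* if $\mu(C)>2^{-i}$. On light cells $\mu^i=0$, and on heavy cells $\mu^i(C)\le2^{-i}$. On the other cells $\mu^i=\mu$, and a given cell is of this last kind for at most $2\log Z+1$ levels. Hence $\sum_i\mu^i(C)\le\Delta\mu(C)$, and

$$\sum_i|\mu^i|\le\Delta .\tag{8}$$

For each $i$ we enumerate a list $\Gamma_i\subseteq\Gamma$, initially empty. Say that $\lambda$ *improves* $k$ if $k$ is near $\lambda$ and $L_\lambda(k)>2L_{\lambda'}(k)$ for all $\lambda'$ currently in $\Gamma_i$. Whenever we discover a $\lambda$ that improves a set of types of $\mu^i$-measure greater than $2^{-i}$, we append it to $\Gamma_i$.

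A given type is improved by at most $2\log Z+1$ of the appended points, because the corresponding values $L_\lambda(k)$ lie in $[Z^{-2},1]$ and more than double each time. Therefore $2^{-i}\,\#\Gamma_i\le\Delta|\mu^i|$. By (8),

$$w(\lambda):=\Delta^{-2}\sum_{i:\,\lambda\in\Gamma_i}2^{-i}$$

is a lower semicomputable semimeasure.

Fix $\lambda$ and $i$, and consider the final list $\Gamma_i$. Let $k$ be near $\lambda$. If $\lambda$ does not improve $k$, then $L_{\lambda'}(k)\ge L_\lambda(k)/2$ for some $\lambda'\in\Gamma_i$, and (5) gives $f_\lambda(k)\le c\Delta^22^i$ with an absolute constant $c$. If the cell of $k$ is heavy, the same bound follows from (6), for $c$ large enough.

Among the remaining near types, those in light cells have total $\mu$-measure at most $2^{-i}$, by Lemma 3(c). The others are improved by $\lambda$ and satisfy $\mu^i(k)=\mu(k)$. Their total measure is also at most $2^{-i}$, since the list is final. Thus

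$$\mu\{k\text{ near }\lambda\mid f_\lambda(k)>c\Delta^22^i\}\le2^{1-i}\qquad(i\ge0).$$

Since $|\mu|\le1$, the lemma follows with $c_2=4c$. ∎

Writing $\sigma=\sigma(\lambda)$, we obtain from (7) and Lemma 4

$$\sum_{k\text{ near }\lambda}\mu(k)f_\lambda(k)\le\int_0^{1/\sigma}\sigma\,dy+\int_{1/\sigma}^{c_1Z^2/\sigma}\frac{c_2\Delta^2}y\,dy=1+c_2\Delta^2\ln(c_1Z^2)\le^\times\Delta^3 .$$

This proves the upper bound.

*Lower bound.* Fix $m$ and put $d:=m-1$. Let $T$ be the number of types, $p_\eta(k)$ the probability of the type $k$ under $P_\eta$, and $M'(k):=\sup_\eta\xi(\eta)p_\eta(k)$. The ratio in (4) equals $p_\theta(k)/M'(k)$. The average of $p_\theta(k)$ under the uniform distribution on $\Theta$ is $1/T$, and $\mu(k)\ge^\times1/T$ by the coding theorem. Hence

$$\mathrm{Sep}_n\ge^\times T^{-2}\sum_k1/M'(k).\tag{9}$$

Choose $\varepsilon=\varepsilon(m)>0$ so that, for large $n$, the set $\mathcal K$ of types with all $k_a\ge\varepsilon n$ has at least $3T/4$ elements. We claim that for large $n$, all $\eta$, and all $y>0$,

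$$y\,\#\{k\in\mathcal K\mid p_\eta(k)>y\}\le2/\sqrt d .\tag{10}$$

If some $\eta_a<\varepsilon/2$, the left-hand side is at most $p_\eta(\mathcal K)$, which tends to 0 uniformly by Chebyshev's inequality.

For the other $\eta$, let $f$ be the density on $\mathbb R^d$ equal to $p_\eta(k)$ on $(k_1,\dots,k_d)+[0,1)^d$. Let $g$ be the Gaussian density with the mean and covariance of $(k_1,\dots,k_d)$. The multinomial local limit theorem (see, e.g., [7]) gives $\|f-g\|_1\to0$, uniformly over $\eta$ with all $\eta_a\ge\varepsilon/2$. For every Gaussian density in $\mathbb R^d$, the formula for the volume of a ball and Stirling's inequality give

$$\sup_y\,y\operatorname{vol}\{g>y\}=\sup_{u>0}\frac{e^{-u}u^{d/2}}{(d/2)!}\le\frac1{\sqrt{\pi d}} .$$

If $f>y$, then $g>y/2$ or $|f-g|>y/2$. So $y\operatorname{vol}\{f>y\}\le2/\sqrt{\pi d}+2\|f-g\|_1$, which proves (10).

Apply (10) with $y=8/(T\sqrt d\,\xi(\eta))$ and sum over the computable $\eta$. At most $T/4$ types in $\mathcal K$ have $M'(k)>8/(T\sqrt d)$. At least $T/2$ types therefore satisfy the opposite inequality, and (9) gives $\mathrm{Sep}_n\ge^\times\sqrt d$. ∎

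### 4.3. *Proof of Theorem 2*

Write $S:=S_n(E)$, and let $q_\theta(\omega)$ be the inner maximum in (1). The number $S\ge1$ is computable given $n$ and $G$.

*Upper bounds.* By the coding theorem, $\sum_{x:E(x)=\omega}\xi(x)\le^\times\xi(\omega)$. Therefore

$$\mathbf E_\theta2^{\mathrm{DL}_{E(x)}(x)-K(x)}=\sum_\omega\sum_{x:E(x)=\omega}\frac{\xi(x)}{\xi(\omega)}\,\frac{P_\theta\{x\}}{P_\omega\{x\}}\le^\times\sum_\omega q_\theta(\omega)\le S.\tag{11}$$

If $\theta$ is computable, $q_\theta/S$ is a semimeasure computable from any Gödel number of $\theta$. For $\omega=E(x)$ it follows that

$$K(\omega)\le^+K(\theta)-\log\frac{q_\theta(\omega)}S\le K(\theta)+\log S-\log\frac{P_\theta\{x\}}{P_\omega\{x\}} .$$

This says $\mathrm{DL}_{E(x)}(x)\le^+\mathrm{DL}_\theta(x)+\log S$. Hence $\mathrm{Reg}_n(E)\le^+\log S$.

*Lower bounds.* From $n$ and $G$ we can compute a rational $\theta^*$ with $\sum_\omega q_{\theta^*}(\omega)>S/2$. For every value $\omega$ we can then compute a walk $x_\omega$ attaining the maximum $q_{\theta^*}(\omega)$. Thus $K(\theta^*)=^+0$. A Gödel number of $\omega$ identifies it among the finitely many values of $E$, so $\xi(x_\omega)\ge^\times\xi(\omega)$.

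Take $\theta=\theta^*$ in the equality in (11) and keep only the terms $x=x_\omega$. This gives $\mathrm{Sep}_n(E)\ge^\times S$. Finally,

$$2^{\mathrm{Reg}_n(E)}\xi(\omega)P_\omega\{x_\omega\}\ge2^{-\mathrm{DL}(x_\omega)}\ge^\times P_{\theta^*}\{x_\omega\}.$$

Dividing by $P_\omega\{x_\omega\}$ and summing over $\omega$, we obtain $2^{\mathrm{Reg}_n(E)}\ge^\times S$. ∎

### 4.4. *Proof of Theorem 3*

For a type $k$ and $s\in(0,\infty)^m$ put

$$w_k(s):=\prod_a\frac{4s_a(2s_a^2)^{2k_a}e^{-2s_a^2}}{(2k_a)!}.$$

This is a probability density: under it the variables $2s_a^2$ are independent and have gamma distributions with shapes $2k_a+1$. For $\lambda\in\Gamma$ and a cell $C$ define

$$F_\lambda(s):=\max_kw_k(s)\frac{L_\lambda(k)}{L_{s^2}(k)},\qquad w_C(s):=\min_{k\in C}w_k(s).$$

**LEMMA 5.** (a) $\int F_\lambda\le2^m$; (b) $w_k\le2^m$; (c) $\int w_C\ge3/4$.

*Proof.* Dropping the constraint $|k|=n$ only increases $F_\lambda$ and decreases $w_C$. All three functions then factorize, so we work in one coordinate. Cauchy's formula and Parseval's identity give, for $y>0$ and every integer $j\ge0$,

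$$\frac{y^j}{j!}\le\frac1{2\pi}\int_{-\pi}^\pi e^{y\cos u}\,du=\frac1{2\pi}\int_{-\pi}^\pi\bigl|\exp(\tfrac y2e^{iu})\bigr|^2du=\sum_{l\ge0}\frac{(y/2)^{2l}}{(l!)^2}.\tag{12}$$

(a) By (12),

$$w_k(s)\frac{L_\lambda(k)}{L_{s^2}(k)}=4se^{-s^2-\lambda}\frac{(2s\sqrt\lambda)^{2k}}{(2k)!}\le4se^{-s^2-\lambda}\sum_l\frac{s^{2l}\lambda^l}{(l!)^2}.$$

The right-hand side does not depend on $k$, and its integral is $2e^{-\lambda}\sum_l\lambda^l/l!=2$.

(b) Since $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, (12) gives $e^{-y}y^j/j!\le\sqrt{\pi/(8y)}$. With $y=2s^2$ we get $w_k(s)\le\sqrt\pi<2$.

(c) In one coordinate $k$ ranges over an integer interval $[k',k'']$ with $\sqrt{k''}-\sqrt{k'}\le h$. The ratio $w_{k+1}(s)/w_k(s)$ decreases in $k$, so the minimum is attained at $k'$ or $k''$. Its integral is thus 1 minus the total variation distance between $w_{k'}$ and $w_{k''}$.

The gamma densities with shapes $j$ and $j+1$ differ by the derivative of $y^je^{-y}/j!$. Their total variation distance is therefore $j^je^{-j}/j!\le(2\pi j)^{-1/2}$. The sum of these bounds over $2k'<j\le2k''$ is at most $2(\sqrt{k''}-\sqrt{k'})\le2h$. In $m$ coordinates we get $\int w_C\ge(1-2h)^m\ge3/4$. ∎

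*Proof of part (a).* Put $B:=2^{m+3}$ and

$$A_C:=\{s\mid L_{s^2}(k)\ge1/B\text{ for all }k\in C\}.$$

Outside $A_C$, Lemma 3(a) gives $F_{\lambda_C}\ge Bw_C/2$. So the integral of $w_C$ outside $A_C$ is at most $1/4$. For $s\in A_C$ and $k\in C$, Lemma 1(a) gives

$$\|s-\sqrt k\|_\infty\le\sqrt{\ln B}\le m,\tag{13}$$

whence $\operatorname{vol}A_C\le(2m)^m\le Z/4$. Consequently the region

$$R_C:=\{(s,t)\mid s\in A_C,\ 1/Z\le t\le w_C(s)\}$$

has volume at least $\frac34-\frac14-\frac14=\frac14$.

Let $\Pi$ be a Poisson process of intensity $\rho:=12\ln Z$ on $(0,\infty)^m\times[1/Z,2^m]$. By Lemma 5(b) this set contains every $R_C$. The probability that $\Pi$ misses $R_C$ is at most $e^{-\rho/4}=Z^{-3}$. For $\lambda\in\Gamma$ put

$$Y_\lambda:=\sum_{(s,t)\in\Pi:\ \|s-\sqrt\lambda\|_\infty\le3m}\min\Bigl(1,\frac{F_\lambda(s)}{Bt}\Bigr).$$

By Lemma 5(a), $\mathbf EY_\lambda\le\frac\rho8\ln(2^mZ)\le\frac\rho4\ln Z$. The exponential formula for Poisson processes, together with $e^u-1\le2u$ on $[0,1]$, gives $\mathbf Ee^{Y_\lambda}\le e^{2\mathbf EY_\lambda}$. So the event $Y_\lambda>\rho\ln Z$ has probability at most $Z^{-\rho/2}\le Z^{-3}$.

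We use the Lovász local lemma [1, Corollary 5.1.2]. It states that finitely many events, each of probability at most $p$ and each mutually independent of all but at most $r$ others, can be avoided simultaneously with positive probability if $ep(r+1)\le1$.

Attach the event "$\Pi$ misses $R_C$" to the point $\sqrt{\lambda_C}$, and the event "$Y_\lambda>\rho\ln Z$" to $\sqrt\lambda$. Each event depends only on the part of $\Pi$ with $s$ within sup-distance $3m$ of its point. It is therefore mutually independent of the events attached more than $6m$ away. Hence we can take $r+1\le2(12m/h+1)^m\le Z^2$ and $p=Z^{-3}$, and the lemma applies. Fix a realization of $\Pi$ avoiding all these events.

For each cell $C$ choose a point $(s,t)\in\Pi\cap R_C$ and assign the types of $C$ to it. For data of these types let $E(x):=s^2/|s^2|$. For a nonnegative function $f$ on types define

$$\Sigma(f):=\sum_{\text{chosen }(s,t)}\ \max_{k\text{ assigned to }(s,t)}\frac{f(k)}{L_{s^2}(k)},$$

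each chosen point being counted once. This functional is monotone and sublinear. By (3) and Lemma 3(b),

$$S_n(E)\le\max_\theta\Sigma(L_{n\theta})\le2\max_{\lambda\in\Gamma}\Sigma(L_\lambda).$$

By Lemma 3(c), the types far from $\lambda$ contribute at most $B$ to $\Sigma(L_\lambda)$. Now let $k$ be near $\lambda$ and assigned to $(s,t)$. Then $\|\sqrt k-\sqrt\lambda\|_\infty\le\sqrt{2\ln Z}\le2m$, so $\|s-\sqrt\lambda\|_\infty\le3m$ by (13). Since $t\le w_k(s)$,

$$L_\lambda(k)/L_{s^2}(k)\le\min(B,F_\lambda(s)/t).$$

The near types thus contribute at most $BY_\lambda$. Altogether,

$$S_n(E)\le2B(1+12\ln^2Z)<2^{m+8}\ln^2Z .$$

The values of $E$ have positive coordinates, so the strict inequality survives their replacement by close rational vectors. For a table of rational values this inequality is semidecidable. Given $n$ and $m$, a search therefore finds such a table. Theorem 2 completes the proof. ∎

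*Proof of part (b).* Fix $m$ and put $d:=m-1$. By Lemma 2 and Theorem 2, it suffices to prove that every estimator satisfies

$$\liminf_{n\to\infty}S_n(E)\ge2^d .\tag{14}$$

We may restrict attention to those $n$ for which $S_n(E)\le2^d$. Fix a small $\varepsilon>0$ and let $\mathcal K$ be the set of types with all $k_a\ge\varepsilon n$. The $O$-terms below may depend on $m$ and $\varepsilon$.

For $k\in\mathcal K$ choose $x_k$ of type $k$, and put $\omega_k:=E(x_k)$ and $z:=n\omega_k-k$. Taking $\theta=k/n$ in (1) gives $D(x_k,\omega_k)\le d\ln2$. By Lemma 1(a), $z=O(\sqrt n)$.

Use the first $d$ coordinates on the hyperplane containing $\Theta$, and let $Q_k$ be the box

$$n\theta_a\in2k_a-n(\omega_k)_a+[0,2),\qquad a=1,\dots,d .$$

It has volume $(2/n)^d$ and lies in $\Theta$ for large $n$. For $\theta\in Q_k$ we have $n\theta=k-z+O(1)$. Since $\phi(k_a,k_a+u)=u^2/(2k_a)+O(n^{-1/2})$ for $u=O(\sqrt n)$, it follows that

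$$P_\theta\{x_k\}/P_{\omega_k}\{x_k\}=1+O(n^{-1/2})\qquad(\theta\in Q_k).$$

Distinct types with the same estimate have disjoint boxes. So for every $\theta$ the sum in (1) is at least $(1-o(1))\,\#\{k\in\mathcal K\mid\theta\in Q_k\}$. Integration over $\Theta$ gives

$$S_n(E)\operatorname{vol}\Theta\ge(1-o(1))\,2^dn^{-d}\,\#\mathcal K .$$

As $n\to\infty$ and then $\varepsilon\to0$, $n^{-d}\#\mathcal K$ tends to $\operatorname{vol}\Theta$. This proves (14). ∎

### 4.5. *Proof of Theorem 4*

Constants may now depend on $G$. Let $\Lambda_n:=\log n$ if $G$ has a delay, and $\Lambda_n:=1$ otherwise. We construct a rational $E$ with $S_n(E)\le^\times\Lambda_n$, and show that a delay implies $\mathrm{Sep}_n\ge^\times\log n$. All assertions then follow from Theorem 2, Lemma 2, and the inequality $\mathrm{Sep}_n\le\mathrm{Sep}_n(E')$, which holds for every $E'$.

*The estimator.* Let $U$ be the set of edges used by $x$. A *fork* is a vertex left by at least two edges of $U$. For each fork $v$ and each edge $a$ leaving it, put

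$$j_v:=\lceil\log N_v\rceil,\qquad b_a:=\Bigl\lceil\sqrt{2^{j_v}\hat\theta_a}\Bigr\rceil,\qquad E(x)_a:=b_a^2\Big/\sum_{v(a')=v}b_{a'}^2 .$$

If exactly one edge of $U$ leaves a vertex, give it probability 1. If none does, use the uniform distribution. Then $E(x)$ is determined by the *label* $(U,(j_v),(b_a))$ of $x$.

Only forks contribute to $D(x,E(x))$. By the homogeneity of $\phi$ and Lemma 1(d), a fork $v$ contributes at most $\sum_{v(a)=v}\phi(2^{j_v}\hat\theta_a,b_a^2)$. Each term is at most 4 by Lemma 1(b). So $D(x,E(x))=O(1)$, and

$$S_n(E)\le^\times\max_\theta\sum_{\text{labels}}\ \max_{x\text{ with this label}}e^{-D(x,\theta)} .$$

Grouping the labels by the integer part of the least value of $D(x,\theta)$, we see that $S_n(E)\le^\times\Lambda_n$ follows from the next lemma.

**LEMMA 6.** *There is a constant $c$ such that, for all $\theta$ and $t\ge1$, the walks with $D(x,\theta)\le t$ have at most $ct^c\Lambda_n$ distinct labels.*

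*Proof.* There are $O(1)$ choices of $U$; fix one. By Lemma 1(a) and $2^{j_v}<2N_v$,

$$\Bigl|\sqrt{2^{j_v}\hat\theta_a}-\sqrt{2^{j_v}\theta_a}\Bigr|\le\sqrt{2t}.$$

Given $(j_v)$, each $b_a$ therefore has $O(\sqrt t)$ possible values. It remains to count the vectors $(j_v)$.

Let $x,x'$ be two walks with edge set $U$ and $D(\cdot,\theta)\le t$, and mark the counts of $x'$ by primes. For the vertices left by edges of $U$, put $r_v:=\ln(N_v/N'_v)$. By Lemma 1(c), both walks satisfy $|\ln(\hat\theta_a/\theta_a)|\le t+1$ for $a\in U$. With $\tau:=2t+2$ this gives

$$|\ln(N_a/N'_a)-r_{v(a)}|\le\tau\qquad(a\in U).\tag{15}$$

Consider the strongly connected components of the graph formed by $U$. A walk with edge set $U$ spends one uninterrupted stretch in each component and uses each edge between components exactly once. Exactly one component, the *last*, is left by no edge of $U$.

Let $C$ be a component containing a fork. We claim that

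$$\max_{v\in C}r_v-\min_{v\in C}r_v=O(t).\tag{16}$$

This is trivial if $C$ has one vertex. Otherwise split its vertices into two nonempty sets $C_1,C_2$. Let $F_{12}$ and $F_{21}$ count the steps of $x$ from $C_1$ to $C_2$ and from $C_2$ to $C_1$. These numbers are positive and differ by at most 1, so their ratio lies in $[1/2,2]$. The same holds for $x'$. By (15),

$$\min_{C_1}r_v-\max_{C_2}r_v-2\tau\le\ln\frac{F_{12}}{F'_{12}}-\ln\frac{F_{21}}{F'_{21}}\le\ln4 .$$

So consecutive values in the ordered list of the $r_v$, $v\in C$, differ by at most $2\tau+\ln4$. This proves (16). There are now three cases.

1. *$C$ is not last.* The edge $a$ leaving it has $N_a=N'_a=1$. By (15) and (16), $r_v=O(t)$ throughout $C$.

2. *$C$ is last and $G$ has no delay.* Since $C$ is branching, neither walk repeats a vertex before entering it. Both therefore use exactly once each edge of $U$ that starts outside $C$. Hence $\sum_{v\in C}N_v=\sum_{v\in C}N'_v$, so $\min_Cr_v\le0\le\max_Cr_v$. Again $r_v=O(t)$ throughout $C$.

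3. *$C$ is last and $G$ has a delay.* Fix the value of $j_u$ for one fork $u\in C$, which can be done in $O(\log n)$ ways. Two walks with this value have $|r_u|\le\ln2$, so $r_v=O(t)$ throughout $C$.

Thus, after $O(\Lambda_n)$ choices, every $j_v$ is confined to $O(t)$ values. ∎

*The lower bound.* Suppose that $G$ has a delay. Since $\mathrm{Sep}_n>0$, we may assume that $n$ is large. There are a branching subgraph $H$ and a walk $\alpha\beta\gamma$ from $v_0$ such that $\beta$ is closed and nonempty and only the final vertex of the walk lies in $H$.

Choose a vertex $u$ with two outgoing edges $a_0,a_1$ in $H$. At every other vertex of $H$ select the first edge of a shortest path in $H$ to $u$. Following the selected edges, we obtain a path $\delta$ from the end of $\gamma$ to $u$, and closed walks $\kappa_0,\kappa_1$ at $u$ that begin with $a_0,a_1$.

For $p\in[\frac14,\frac34)$ define $\theta(p)$ as follows. At the vertices left by $\alpha\beta\gamma$, use the transition frequencies of the walk $\alpha\beta^n\gamma$. Give the selected edges probability 1, and give $a_1,a_0$ the probabilities $p,1-p$. Elsewhere $\theta(p)$ is arbitrary.

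Put $J:=\lfloor\frac14\log n\rfloor$. For $j=2,\dots,J+1$, the *intervals of level $j$* are the intervals $I=[b2^{-j},(b+1)2^{-j})\subseteq[\frac14,\frac34)$ with integer $b$. To each of them attach the walk

$$x_I:=\alpha\,\beta^i\,\gamma\,\delta\,\kappa_1^{\,b2^j}\,\kappa_0^{\,4^j-b2^j}\,\zeta .$$

Here $\zeta$ is an initial segment of $\kappa_0\kappa_0\cdots$ shorter than $\beta$, and $i,\zeta$ are chosen to make the total length $n$. Since $4^j\le4\sqrt n$, we have $i=^\times n$. In $x_I$,

$$N_{a_1}=b2^j\in[4^{j-1},3\cdot4^{j-1}),\qquad4^j\le N_u\le4^j+O(1).\tag{17}$$

In particular, the walks $x_I$ are distinct. We need two estimates:

$$D(x_I,\theta(p))=O(1)\qquad(p\in I),\tag{18}$$

$$\sum_{I\text{ of level }j}e^{-D(x_I,\eta)/2}=O(1)\qquad(\eta\in\Theta).\tag{19}$$

For (18), apply Lemma 1(b) to each term of (2). At a vertex $v$ left by $\alpha\beta\gamma$ we have $N_a=A_a+iB_a$ and $\theta_a=(A_a+nB_a)/(A_v+nB_v)$, where $A$ and $B$ are the counts in $\alpha\gamma$ and $\beta$. Therefore

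$$N_v\theta_a-N_a=\frac{(n-i)(A_vB_a-A_aB_v)}{A_v+nB_v}=O(1).$$

Also $N_v\theta_a\ge^\times1$ unless $N_a=\theta_a=0$. So these terms are bounded. For $a\in\{a_0,a_1\}$, (17) gives $N_a-N_u\theta_a=O(2^j)$ and $N_u\theta_a\ge4^{j-1}$, so these two terms are bounded as well. All other terms vanish.

For (19), Lemma 1(a) and (17) give

$$D(x_I,\eta)\ge N_u\Bigl(\sqrt{\hat\theta_{a_1}}-\sqrt{\eta_{a_1}}\Bigr)^2\ge\tfrac14\bigl(2^j\hat\theta_{a_1}-2^j\eta_{a_1}\bigr)^2,\qquad2^j\hat\theta_{a_1}=b+O(1),$$

and it remains to sum over $b$.

Give each interval of level $j$ the weight $\pi_j:=2^{-j}/J$. The weights of all the intervals sum to $1/2$, so $\xi(x_I)\ge^\times\pi_j$ by the coding theorem. Put

$$M_I:=\sup_\eta\xi(\eta)e^{-D(x_I,\eta)}.$$

Call an interval $I$ of level $j$ *bad* if $M_I>c_0\pi_j$, where $c_0$ is a constant to be chosen, and *good* otherwise. If $I$ is bad, some $\eta$ satisfies $\xi(\eta)e^{-D(x_I,\eta)}>c_0\pi_j$. By (19), the total weight of the bad intervals is therefore at most

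$$\sum_\eta\ \sum_{j:\,c_0\pi_j<\xi(\eta)}\ \sum_{I\text{ of level }j}\sqrt{\frac{\pi_j\xi(\eta)}{c_0}}\;e^{-D(x_I,\eta)/2}\ \le^\times\ \sum_\eta\frac{\xi(\eta)}{c_0}\le\frac1{c_0}.$$

Here we used that the numbers $\sqrt{\pi_j}$ form a geometric progression; the implied constant does not depend on $c_0$.

Choose $c_0$ so that the bad intervals have total weight at most $1/4$. The lengths of the good intervals then sum to at least $J/4$. Hence some $p\in[\frac14,\frac34)$ lies in at least $J/2$ good intervals. By (18), each of them contributes

$$P_{\theta(p)}\{x_I\}\,2^{\mathrm{DL}(x_I)-K(x_I)}=e^{-D(x_I,\theta(p))}\,\frac{\xi(x_I)}{M_I}\ge^\times1$$

to $\mathbf E_{\theta(p)}2^{\mathrm{DL}(x)-K(x)}$. Therefore $\mathrm{Sep}_n\ge^\times J=^\times\log n$. ∎
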